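# The Exact Communication Requirement for Gossip-Based Nash Equilibrium Seeking with Fixed Linear Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nash equilibrium seeking by one-way gossip, where each player stores only its action and one estimate of each action that interferes with its cost. Known convergence results require every action to reach the players who need it along directed paths of players who also estimate it. We show that this is unnecessary, and we find the exact requirement for linear gossip rules with fixed, game-independent weights. Let the interference digraph be strongly connected and contain the communication digraph. We ask for weights under which the actions and the estimates converge almost surely in every strictly monotone Lipschitz game on compact intervals. Such weights exist if and only if the holders of each action can be joined by a tree of links so that, over all the trees, the links used against their direction decompose into directed cycles. This condition can be tested in polynomial time. It allows a nearest-neighbor game to be solved on a one-way ring with three numbers per player, where nonnegative weights need $N$. It also gives interference digraphs of which $2N$ links suffice, where nonnegative weights need $N^2/12$.

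## 1 Introduction

In a graphical game, the cost of a player depends on the actions of its in-neighbors in an interference digraph. A player who cannot observe these actions estimates them from messages received over a communication digraph. Storage is smallest when each player estimates only the actions that enter its own cost. The price is a condition on the communication digraph, because a player cannot pass on a value that it does not hold.

Consider $N$ players on a ring, each interfering with both neighbors, with links only from $i-1$ to $i$. Player $i$ needs $x_{i+1}$, and the only directed path from $i+1$ to $i$ visits every player. It appears that everyone must estimate everything. However, player $i+1$ receives the estimate held by $i$ and can see its error. We show that such errors can be fed back through the estimates of *other* actions, with no additional storage, and we determine exactly when this works.

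*Literature review.* Gossip algorithms for finding a Nash equilibrium (NE) were developed in [1, 2] and extended to undirected graphical games in [3]. Salehisadaghiani and Pavel [4] treat one-way gossip and give a transitive reduction of the interference digraph as a lower bound on the communication digraph. Linear convergence over digraphs, with full estimates, is proved in [5]. The weakest previous condition that we know of is due to Bianchi and Grammatico [6]: the players who estimate an action must be reachable from its owner through one another. When this fails, they assign further estimates along directed Steiner trees. The related problem of consensus from partial messages is solved for special cases in [7].

Several of our tools come from decentralized control. The rank obstruction below is a fixed mode in the sense of [8, 9]. Our construction uses the Fisher–Fuller theorem [10, 11], which was applied to directed formations in [12]. The idea behind the lower bound, that an almost surely contracting random recursion can have heavy tails, goes back to Kesten [13].

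*Contributions.* We keep the storage, the messages, the random wake-ups and the step sizes of [4], and allow arbitrary fixed real weights. We define *tree-balanced* communication digraphs and prove the following.

- On every tree-balanced digraph, some weights give almost sure (a.s.) convergence for all games satisfying the assumptions of [4]. In strongly monotone games, a small constant step size gives a linear rate.
- On any other digraph, no fixed weights make the actions and the estimates converge a.s. in all these games.
- Compared with the condition of [6], tree balance can save a factor of order $N$ in storage. It can also save a factor of order $N$ in the number of links, when links are chosen within the interference digraph as in [4].

Section 2 states the problem and the graph condition. Section 3 gives the algorithm and the main theorem. Sufficiency is proved in Section 4 and necessity in Section 5. Section 6 contains the examples, and Section 7 concludes.

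## 2 Problem Statement: Game With a Partial Interference Digraph

Let $V=\{1,\dots,N\}$, $N\ge2$, be the set of players. We use the following notation.

- $G_I$: the interference digraph. The cost $J_i$ depends on $x_i$ and on the actions of the in-neighbors $N_I^{\rm in}(i)$. We put $n_i=|N_I^{\rm in}(i)|$ and $n=\sum_i n_i$.
- $G_C$: the communication digraph. A link $e=(j,i)$ carries messages from $j$ to its *head* $i$.
- $\Omega_i\subset\mathbb R$: the action set of player $i$, with $\Omega=\prod_i\Omega_i$.
- $F=[\nabla_{x_i}J_i]_{i\in V}$: the pseudo-gradient.

**Assumption 1.** Each $\Omega_i$ is a nonempty compact interval. Each $J_i$ is continuous, and is convex and $C^1$ in $x_i$. The map $F$ is Lipschitz and strictly monotone on $\Omega$.

We call such a game *admissible*. It has a unique NE $x^*$, characterized by
$$F_i(x^*)(y-x_i^*)\ge0\qquad\forall y\in\Omega_i,\ \forall i\in V.\tag{1}$$

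**Assumption 2.** $G_I$ is strongly connected, $G_C\subseteq G_I$, and every player has an in-neighbor in $G_C$.

Assumption 2 is in force throughout. Let $V_l$ consist of $l$ and its out-neighbors in $G_I$. These are the players who hold $x_l$ or an estimate of it. Let $G_l$ be the subgraph of $G_C$ induced by $V_l$.

**Definition 1.** $G_C$ is *rooted* if, for every $l$, each vertex of $G_l$ is reachable from $l$ by a directed path in $G_l$.

This is the condition of [6] when no further estimates are assigned. The transitive reduction assumption of [4] implies it. Here we read that assumption as it is used in [4, Lemma 3]: each interference edge missing from $G_C$ is bridged by a path of two links.

In what follows, trees and forests ignore directions, and two opposite links count as a cycle.

**Definition 2.** $G_C$ is *tree-balanced* if there are spanning trees $T_l$ of $G_l$, $l\in V$, such that each player $i$ is the head of exactly $n_i$ tree links, counted over all the trees.

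Call a link of $T_l$ *backward* if it points toward $l$ in $T_l$. Player $i$ has a parent in exactly $n_i$ trees. The number of tree links with head $i$ is therefore $n_i$, plus the number of backward links entering $i$, minus the number leaving $i$. So tree balance means that the backward links, with multiplicity, decompose into directed cycles. Rootedness means that the trees can be chosen with no backward links.

We next express the condition through a matrix $B$. Its columns are indexed by the pairs $(i,l)$ with $l\in N_I^{\rm in}(i)$. Its rows are indexed by the pairs $(e,l)$ with $e=(j,i)$ a link of $G_l$. Such a column or row *belongs to* player $i$. For $\xi\in\mathbb R^n$, set
$$(B\xi)_{e,l}=\xi^i_l-\xi^j_l,\qquad\text{with the convention }\xi^l_l=0.\tag{2}$$
For $U\subseteq V$, let $r_l(U)$ be the largest size of a forest in $G_l$ whose links all have heads in $U$. Put $r(U)=\sum_l r_l(U)$.

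**Lemma 1.** *The rows of $B$ belonging to players in $U$ have rank $r(U)$. Moreover, the following are equivalent.*

*(a) $G_C$ is tree-balanced.*

*(b) $B$ has a nonsingular $n\times n$ submatrix with $n_i$ rows from each player $i$.*

*(c) $r(U)\ge\sum_{i\in U}n_i$ for every $U\subseteq V$.*

*Proof.* Grouped by $l$, the matrix $B$ is the direct sum of the incidence matrices of the graphs $G_l$, each with the column of $l$ deleted. A set of rows is thus independent exactly when it forms a forest in every $G_l$. This gives the rank. Since $n=\sum_l(|V_l|-1)$, any $n$ independent rows form spanning trees, so (a) and (b) are equivalent.

Rado's theorem [14] states that one can choose $n_i$ vectors from the $i$th of several finite families, all linearly independent together, if and only if the families indexed by each set $U$ span at least $\sum_{i\in U}n_i$ dimensions. Hence (b) and (c) are equivalent. ∎

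Condition (b) asks for a common base of a graphic matroid and a partition matroid. It can be decided in polynomial time by matroid intersection [15].

## 3 Asynchronous Gossip-based Algorithm With General Weights

Player $i$ stores $x_i$ and a vector $z^i=[z^i_l]_{l\in N_I^{\rm in}(i)}$ of estimates. We also write $z^i_i$ for $x_i$. For a link $e=(j,i)$, let $\Lambda_e=\{l:i,j\in V_l\}$ index the actions that both ends hold. A choice of *weights* is a real matrix $K_e$ of size $n_i\times|\Lambda_e|$ for each link.

**1- Initialization Step.** Choose $x(1)\in\Omega$ and $z^i_l(1)\in\Omega_l$ arbitrarily.

**2- Gossiping Step.** At iteration $k$, independently of the past, a uniformly random player $i=i_k$ picks a uniformly random incoming link $e=e_k=(j,i)$ and sets
$$z^i(k+1)=z^i(k)-K_e\,[z^i_l(k)-z^j_l(k)]_{l\in\Lambda_e}.\tag{3}$$

**3- Local Step.** With $T_{\Omega_l}$ the projection onto $\Omega_l$, the same player sets
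$$x_i(k+1)=T_{\Omega_i}[x_i(k)-\alpha_kg_k],\qquad g_k=\nabla_{x_i}J_i\big(x_i(k),[T_{\Omega_l}z^i_l(k+1)]_{l\in N_I^{\rm in}(i)}\big).\tag{4}$$
Here $\alpha_k=1/\nu_k$, and $\nu_k$ counts the wake-ups of $i_k$ up to and including iteration $k$. All other variables stay unchanged.

Algorithm 2 of [4] is the case where $K_e$ has entries $1/2$ in the positions $(l,l)$ and zeros elsewhere. The projection of the estimates is then inactive.

**Definition 3.** The weights are *convergent* if, for every admissible game and every initialization, $x(k)\to x^*$ and $z^i_l(k)\to x^*_l$ for all $i$ and $l\in N_I^{\rm in}(i)$, almost surely.

**Theorem 1.** *Under Assumption 2, convergent weights exist if and only if $G_C$ is tree-balanced.*

**Remark 1.** The form (3) loses no generality among linear rules. Suppose $z^i(k+1)$ is any fixed linear function of everything stored by $i$ and $j$. Every link is used infinitely often, and every point is the NE of some admissible game. So a convergent rule must leave correct estimates unchanged. Its increment then vanishes whenever the two players agree on $\Lambda_e$, which gives (3).

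**Remark 2.** Suppose that this linear function has nonnegative coefficients, a case we call *nonnegative weights*. Since it preserves correct estimates, each new estimate of $x_l$ is a convex combination of stored values of $x_l$. If the vertices of $G_l$ that are unreachable from $l$ start with a common wrong value, they keep it forever. Thus nonnegative weights require rootedness.

We now put the algorithm in compact form. Stack the estimates in $z\in\mathbb R^n$, and define $H$ by $(Hx)^i_l=x_l$. Let
$$\xi(k)=z(k)-Hx(k),\qquad\Delta_k=x(k+1)-x(k).$$
The differences in (3) are entries of $B\xi(k)$. Hence there are matrices $A_e$, linear in $K_e$, such that with $W_e=I-A_e$,
$$z(k+1)=z(k)-A_{e_k}\xi(k),\qquad\xi(k+1)=W_{e_k}\xi(k)-H\Delta_k.\tag{5}$$
If $p_e>0$ is the probability of link $e$, then
$$\mathbb E A_{e_k}=KB,\tag{6}$$
where $K$ is block diagonal and its $i$th block lists the matrices $p_eK_e$ for the links entering $i$. Every block diagonal matrix of this shape arises from some weights.

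Let $\mathcal M_k$ be the sigma-field generated by $e_1,\dots,e_{k-1}$. The letters $c,C$ denote positive constants that may change from line to line. By Assumption 1,
$$\|\Delta_k\|\le C\alpha_k,\qquad|g_k-F_{i_k}(x(k))|\le C\min\{1,\|\xi(k)\|\}.\tag{7}$$
We also use the standard bounds
$$\sum_k\alpha_k^2\le2N,\quad\mathbb E\alpha_k^2\le Ck^{-2},\quad\mathbb E|\alpha_k-N/k|\le Ck^{-3/2},\quad\sup_kk\alpha_k<\infty\ \text{a.s.}\tag{8}$$
The first holds because each player uses each step $1/\nu$ at most once. Since $\nu_k-1$ is binomial with parameters $k-1$ and $1/N$, we have $\mathbb E[1/(\nu_k(\nu_k+1))]\le N^2/k^2$, which gives the second. The third follows by Cauchy–Schwarz from $|\alpha_k-N/k|=\alpha_k|k-N\nu_k|/k$. The last follows from the strong law of large numbers.

## 4 Convergence Over Tree-Balanced Digraphs

We first choose $K$ so that the mean error is stable. We then pass to mean-square stability, and finally to convergence of the actions.

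**Lemma 2** (Fisher and Fuller [10]; Ballantine [11]). *If all leading principal minors of a real square matrix $M$ are nonzero, there is a real diagonal $D$ such that all eigenvalues of $DM$ are real and positive.*

Tree balance supplies only one nonzero minor. The next lemma produces a whole chain of them. It uses the fact that each player hears at least one action directly.

**Lemma 3.** *If $G_C$ is tree-balanced, there is a block diagonal $K$ such that all eigenvalues of $KB$ are real and positive.*

*Proof.* For each $i$, fix a link $(j,i)$. As $G_C\subseteq G_I$, it lies in $G_j$, and by (2) its row for $l=j$ reads $\xi^i_j$. Call this row $\rho_i$ and call the column $(i,j)$ $\gamma_i$. Both belong to $i$, and the only nonzero entry of $\rho_i$ is in column $\gamma_i$.

Call $t\in\mathbb Z_{\ge0}^N$ *feasible* if $B$ has a nonsingular submatrix with $t_i$ rows and $t_i$ columns from each player $i$. The zero vector is feasible by convention, and $(n_1,\dots,n_N)$ is feasible by Lemma 1. Write $\mathbf e_i$ for the unit vectors of $\mathbb R^N$.

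**Claim.** If $t\ne0$ is feasible, then $t-\mathbf e_i$ is feasible for some $i$.

**Proof of Claim.** Let $M$ be a submatrix witnessing $t$. The rows of $M^{-1}$ are indexed by the columns of $M$, and conversely. For each $i$ with $t_i>0$, choose a column $\gamma(i)$ of $M$ belonging to $i$, taking $\gamma(i)=\gamma_i$ whenever $\gamma_i$ occurs in $M$.

Form an auxiliary digraph on these players. It has an arc $i\to j$ if $M^{-1}[\gamma(i),\rho]\ne0$ for some row $\rho$ of $M$ belonging to $j$. No row of $M^{-1}$ is zero, so every vertex has an outgoing arc. Let $Z$ be the vertex set of a shortest directed cycle, with loops allowed. For $j\in Z$, let $\rho(j)$ be a row witnessing the cycle arc into $j$.

A shortest cycle has no chords. Hence the matrix $\big[M^{-1}[\gamma(i),\rho(j)]\big]_{i,j\in Z}$ has exactly one nonzero entry in each row and column, and is nonsingular. By Jacobi's identity for complementary minors, deleting the rows $\rho(i)$ and the columns $\gamma(i)$, $i\in Z$, from $M$ leaves a nonsingular, possibly empty, matrix $M'$.

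By the choice of $\gamma(i)$, the matrix $M'$ contains no column $\gamma_i$ with $i\in Z$. It therefore contains no row $\rho_i$ with $i\in Z$, since such a row would be zero. Add $\rho_i$ and $\gamma_i$ to $M'$ for all but one $i\in Z$. Expansion along the added rows shows that the result is nonsingular. This proves the claim.

By the claim, there is a chain of feasible vectors from $0$ to $(n_1,\dots,n_N)$ with unit increments. Let $X$ be a block diagonal matrix with the shape of $K$, and let $X'$ be block diagonal with square blocks of sizes $n_i$. For $t$ in the chain, consider the principal minor of $XBX'$ on the first $t_i$ indices of each block $i$.

This minor is a polynomial in the entries of $X$ and $X'$. It is not identically zero, because $X$ and $X'$ can select the submatrix witnessing $t$. Choose $X,X'$ so that all these finitely many minors are nonzero. In particular, $X'$ is invertible.

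After ordering the indices along the chain, these are the leading principal minors of $XBX'$. Lemma 2 gives a diagonal $D$ such that $DXBX'$ has positive eigenvalues. The matrix $K=X'DX$ is block diagonal, and $KB=X'(DXBX')X'^{-1}$. ∎

**Lemma 4.** *If $G_C$ is tree-balanced, there are weights and a matrix $P\succ0$ such that*
$$\mathbb E[W_{e_k}^TPW_{e_k}]\prec P.\tag{9}$$

*Proof.* Take $K$ from Lemma 3, and let $P\succ0$ solve $(KB)^TP+PKB=I$. Use the weights corresponding to $\epsilon K$. By (6), the left side of (9) is $P-\epsilon I+O(\epsilon^2)$, so any small $\epsilon>0$ works. ∎

**Theorem 2.** *Suppose the weights satisfy (9) and the game is admissible.*

*i) $x(k)\to x^*$ and $\xi(k)\to0$, a.s. and in mean square.*

*ii) If $F$ is strongly monotone and $\alpha_k$ is replaced by a sufficiently small constant $\alpha>0$, then $\mathbb E[\|x(k)-x^*\|^2+\|\xi(k)\|^2]$ decays geometrically.*

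*Proof.* Scale $P$ so that the left side of (9) is at most $P-2I$, and write $\|\xi\|_P^2=\xi^TP\xi$. By (5) and Young's inequality, for some $c_1>0$,
$$\mathbb E[\|\xi(k+1)\|_P^2\mid\mathcal M_k]\le\|\xi(k)\|_P^2-\|\xi(k)\|^2+c_1\mathbb E[\|\Delta_k\|^2\mid\mathcal M_k].\tag{10}$$

i) Summing (10) and using (7) and (8) gives $\sum_k\mathbb E\|\xi(k)\|^2<\infty$. This proves both statements about $\xi$.

The projection is nonexpansive. Replacing $\alpha_k$ by $N/k$ and $g_k$ by $F_{i_k}(x(k))$, we obtain
$$\mathbb E[\|x(k+1)-x^*\|^2\mid\mathcal M_k]\le\|x(k)-x^*\|^2-\tfrac2kF(x(k))^T(x(k)-x^*)+b_k,$$
where $b_k=C\,\mathbb E[\alpha_k^2+|\alpha_k-N/k|+\|\xi(k)\|/k\mid\mathcal M_k]$. By (8) and Cauchy–Schwarz, $\sum_k\mathbb Eb_k<\infty$.

By (1) and strict monotonicity, the continuous function $F(x)^T(x-x^*)$ is positive on $\Omega\setminus\{x^*\}$. The Robbins–Siegmund theorem [16] now shows that, a.s., $\|x(k)-x^*\|$ converges and $\sum_kk^{-1}F(x(k))^T(x(k)-x^*)<\infty$. By compactness, a positive limit would make this series diverge. Thus $x(k)\to x^*$ a.s., and bounded convergence gives convergence in mean square.

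ii) Write $i=i_k$, $x_i=x_i(k)$, $x_i^+=x_i(k+1)$ and $\tilde g=g_k-F_i(x^*)$. The projection inequality and (1) give $(x_i^+-x_i)(x_i^+-x_i^*)\le-\alpha\tilde g(x_i^+-x_i^*)$. Therefore
$$|x_i^+-x_i^*|^2\le|x_i-x_i^*|^2-\tfrac12\|\Delta_k\|^2-2\alpha\tilde g(x_i-x_i^*)+2\alpha^2\tilde g^2.$$
Let $\mu$ be the modulus of strong monotonicity. Put $\eta_k=\|x(k)-x^*\|$ and $U_k=\eta_k^2+\|\xi(k)\|_P^2/(2c_1)$. When we add (10) divided by $2c_1$, the terms in $\Delta_k$ cancel. By the second bound in (7),
$$\mathbb E[U_{k+1}\mid\mathcal M_k]\le U_k-\frac{2\alpha\mu}N\eta_k^2-\frac{\|\xi(k)\|^2}{2c_1}+C\alpha\eta_k\|\xi(k)\|+C\alpha^2(\eta_k^2+\|\xi(k)\|^2).$$
For small $\alpha$, the right side is at most $(1-c\alpha)U_k$. ∎

Lemma 4 and Theorem 2 prove the sufficiency in Theorem 1.

## 5 Lower Bound on the Communication Digraph

Without tree balance, a linear combination of the estimates is conserved in the mean.

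**Lemma 5.** *If $G_C$ is not tree-balanced, then for any weights there is $w\ne0$ such that $M_k=w^Tz(k)$ is a martingale in every game.*

*Proof.* By Lemma 1, some $U$ has $r(U)<\sum_{i\in U}n_i$. The $\sum_{i\in U}n_i$ rows of $KB$ belonging to $U$ lie in a space of dimension $r(U)$. Hence $w^TKB=0$ for some $w\ne0$. Now apply (5) and (6). ∎

This already rules out convergence in mean, in every game, unless $w^Tz(1)=w^THx^*$. It does not rule out a.s. convergence, since a martingale can converge a.s. to a constant different from its mean. To close this gap, we construct a game in which the actions spiral very slowly toward the NE, and show that bounded estimates cannot follow them.

**Lemma 6.** *If the weights are convergent, there is $s\in(0,1/2]$ such that, in every admissible game started with $\xi(1)=0$,*
$$\mathbb E\|\xi(k)\|^s\le Ck^{-s}.\tag{11}$$
*The constant $C$ depends on the game only through an upper bound on $\|F\|$.*

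*Proof.* Let $\Pi_k=W_{e_k}\cdots W_{e_1}$. Take the game $F(x)=x$ on $[-1,1]^N$ with $x(1)=0$. The actions never move, so $\xi(k+1)=\Pi_k\xi(1)$. Letting $\xi(1)$ run over the unit vectors shows that $\Pi_k\to0$ a.s.

Bougerol and Picard [17, Lemma 3.4] prove that if the products of i.i.d. matrices with $\mathbb E\ln^+\|W\|<\infty$ tend to zero a.s., then $\inf_kk^{-1}\mathbb E\ln\|\Pi_k\|<0$. Fix $k_0$ with $\mathbb E\ln\|\Pi_{k_0}\|<0$. This matrix takes finitely many values, so $\mathbb E\|\Pi_{k_0}\|^s<1$ for some $s\in(0,1/2]$. By independence, $\mathbb E\|\Pi_k\|^s\le C\kappa^k$ with $\kappa<1$.

In any game with $\xi(1)=0$, (5) gives $\xi(k)=-\sum_{t<k}W_{e_{k-1}}\cdots W_{e_{t+1}}H\Delta_t$. Each matrix product is independent of $\Delta_t$. By subadditivity of $u\mapsto u^s$, together with (7) and (8),
$$\mathbb E\|\xi(k)\|^s\le C\sum_{t<k}\kappa^{k-t}t^{-s}\le Ck^{-s}.\qquad∎$$

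For $h\in\mathbb R^N$, we measure the motion of the actions in the direction $h$ by
$$\Theta_T=-\sum_{k=1}^Tf_k\,h^T\Delta_k,\qquad f_k=h^TF(x(k)).$$

**Lemma 7.** *Suppose the weights are convergent. For every $h\ne0$ and every integer $q\ge2$, there are an admissible game and an initialization with $\xi(1)=0$ such that, with probability at least $1/2$,*
$$\liminf_{T\to\infty}\ \Theta_T/(\ln T)^{1-1/q}>0.$$

*Proof.* **Step 1: The game.** Choose $l$ with $h_l\ne0$ and a directed cycle of $G_I$ through $l$, of length $\ell\ge2$. Let $S$ shift the coordinates along this cycle, with signs whose product is $-1$. Let $L$ equal $\cos(\pi/\ell)I-S$ on the cycle and the identity on the other coordinates.

The matrix $L$ is normal. It has two simple, nonzero, purely imaginary eigenvalues, and its other eigenvalues have positive real parts. Let $\mathcal P$ be the real invariant plane of the imaginary pair. Writing $x=x_\parallel+x_\perp$ with $x_\parallel\in\mathcal P$ and $x_\perp\in\mathcal P^\perp$, we have
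$$x_\parallel^TLx_\parallel=0,\qquad x_\perp^TLx_\perp\ge c\|x_\perp\|^2.\tag{12}$$

We may assume that $h$ is not orthogonal to $\mathcal P$. Indeed, the eigenvectors of $S$ have entries of equal modulus, so $\mathbf e_l$ is not orthogonal to $\mathcal P$. Hence at least one of $h$ and $h-2h_l\mathbf e_l$ is not orthogonal to $\mathcal P$. If necessary, conjugate $S$ by the change of sign of coordinate $l$.

Take $\Omega=[-1,1]^N$ and
$$F_i(x)=\delta(Lx)_i+\delta^2x_i^{2q+1},$$
and let $J_i$ be an antiderivative of $F_i$ in $x_i$. This game respects $G_I$ and is admissible, with $x^*=0$. Start with $\xi(1)=0$, $x(1)\in\mathcal P$ and $\|x(1)\|=1/2$. The number $\delta\in(0,1)$ will be small, and the constants below do not depend on it.

**Step 2: The perturbations.** The step before projection is
$$\Delta_k^0:=-\alpha_kg_k\mathbf e_{i_k}=-\tfrac1kF(x(k))+\zeta_k+\beta_k,\qquad\zeta_k=\tfrac1k\big(F(x(k))-NF_{i_k}(x(k))\mathbf e_{i_k}\big).$$
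Here $\zeta_k$ is a martingale difference with $\|\zeta_k\|\le C\delta/k$. The remainder satisfies
$$\|\beta_k\|\le C\delta\big(|\alpha_k-N/k|+k^{-1}\min\{1,\|\xi(k)\|\}\big),$$
so $\mathbb E\|\beta_k\|\le C\delta k^{-1-s}$ by (8) and (11). For a fixed symmetric $Q$ and $x=x(k)$, define $\varepsilon_k^Q$ by
$$(x+\Delta_k^0)^TQ(x+\Delta_k^0)=x^TQx-\tfrac2kx^TQF(x)+\varepsilon_k^Q.\tag{13}$$

Let $\varepsilon_k$ be either $\varepsilon^Q_k$ or $f_kh^T(\zeta_k+\beta_k)$. It is the sum of a martingale difference bounded by $C\delta/k$ and a term whose expected modulus is at most $C\delta k^{-1-s}$. Doob's inequality gives $\mathbb E\sup_k|\sum_{t\le k}t^{s/2}\varepsilon_t|\le C\delta$. Summation by parts then gives a random variable $\Xi$ with
$$\Big|\sum_{t=k}^{k'}\varepsilon_t\Big|\le\Xi\,k^{-s/2}\quad\forall k\le k',\qquad\mathbb E\,\Xi\le C\delta.\tag{14}$$

**Step 3: The actions decay slowly.** Let $Q_0$ be the matrix of the form $\|x_\parallel\|^2-\|x_\perp\|^2$. Let $\mathcal E$ be the event that $\Xi\le\sqrt\delta$ for both $\varepsilon^I$ and $\varepsilon^{Q_0}$. For small $\delta$, it has probability at least $1/2$. We work on $\mathcal E$ from now on.

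Since $x^TF(x)\ge0$, induction in (13) with $Q=I$ gives $\|x(k)+\Delta_k^0\|^2\le\frac14+\sqrt\delta<1$. So the actions are never projected, and $\Delta_k=\Delta_k^0$.

Put $a_k=x(k)^TQ_0x(k)$, and let $a_k^+$ be its positive part. For $x=x(k)$, (12) gives
$$x^TQ_0F(x)\le-c\delta\|x_\perp\|^2+\delta^2\|x\|^{2q+2}.$$
Also $\|x\|^2\le a_k^++2\|x_\perp\|^2$ and $\|x\|\le1$, so $\|x\|^{2q+2}\le C((a_k^+)^{q+1}+\|x_\perp\|^2)$. For small $\delta$, it follows that
$$a_{k+1}\ge a_k-\tfrac\delta k(a_k^+)^{q+1}+\varepsilon_k^{Q_0}.$$

Let $v_k=\frac18(1+\ln k)^{-1/q}$, so that $a_1=2v_1$. For small $\delta$ and all $k$,
$$\tfrac\delta k(2v_k)^{q+1}\le v_k-v_{k+1},\qquad\tfrac\delta k+\sqrt\delta\,k^{-s/2}\le v_k.$$
Given $k'$, let $k\le k'$ be the last index with $a_k\ge2v_k$. If $k<k'$, summing the recursion from $k$ gives
$$a_{k'}\ge2v_k-\tfrac\delta k-(v_k-v_{k'})-\sqrt\delta\,k^{-s/2}\ge v_{k'}.$$
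Thus $\|x(k)\|^2\ge a_k\ge v_k$ for all $k$, and
$$\sum_{k\le T}\|x(k)\|^2/k\ge c(\ln T)^{1-1/q}.\tag{15}$$

**Step 4: The direction $h$ detects the motion.** The row vector $h^TL$ annihilates neither eigenvector of the imaginary pair. By the Hautus test for detectability, there is $b\in\mathbb R^N$ such that all eigenvalues of $(I-bh^T)L$ have positive real parts. Choose $Q\succ0$ with $x^TQ(I-bh^T)Lx\ge2\|x\|^2$. For small $\delta$ and $\|x\|\le1$,
$$x^TQF(x)\ge\delta\|x\|^2-C\|x\|\,|h^TF(x)|\ge\tfrac\delta2\|x\|^2-\tfrac C\delta(h^TF(x))^2.$$
By (13) and (14), the sums $\sum_{k\le T}k^{-1}x(k)^TQF(x(k))$ are a.s. bounded on $\mathcal E$. So (15) gives
$$\sum_{k\le T}f_k^2/k\ge c\delta^2(\ln T)^{1-1/q}-O(1).$$
Finally, $\Theta_T=\sum_{k\le T}f_k^2/k+O(1)$ a.s. on $\mathcal E$, again by (14). ∎

**Theorem 3.** *If $G_C$ is not tree-balanced, no weights are convergent.*

*Proof.* Suppose some weights are convergent. Take $w$ and $M_k$ from Lemma 5, take $s$ from Lemma 6, and put $d_k=M_{k+1}-M_k$. Define $h\ne0$ as follows.

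- *Case 1: $H^Tw\ne0$.* Put $h=H^Tw$.
- *Case 2: $H^Tw=0$.* Choose a player $i$ whose block $w^i$ is nonzero, and scale $w$ so that $\|w^i\|=1$. Put $h_l=w^i_l$ for $l\in N_I^{\rm in}(i)$, and $h_l=0$ otherwise.

Run the game of Lemma 7 with $q>12/s^2$. Writing $O_P$ for boundedness in probability, we will show that
$$\Theta_T=O_P\big((\ln T)^{1-s^2/12}\big),\tag{16}$$
which contradicts that lemma.

The sequence $f_k$ is bounded, and $|f_{k+1}-f_k|\le C\alpha_k$. Let $\tau_m$ be the first $k$ with $\|\xi(k)\|>m$. Since $|d_k|\le C\|\xi(k)\|$, the martingale stopped at $\tau_m$ is bounded. Since $\xi(k)\to0$, almost surely $\tau_m=\infty$ for some integer $m$.

**Case 1.** Here $h^T\Delta_k=d_k-w^T(\xi(k+1)-\xi(k))$. The sums $\sum f_kd_k$, stopped at $\tau_m$, form an $L^2$-bounded martingale. Hence the unstopped sums are a.s. bounded. Summation by parts bounds the remaining part of $\Theta_T$ by
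$$C\sup_k\|\xi(k)\|+C\sum_k\alpha_k\|\xi(k+1)\|.$$
This is a.s. finite, because $\xi(k)$ and $k\alpha_k$ are bounded and $\sum_k\|\xi(k)\|^s/k<\infty$ by (11). So $\Theta_T$ is a.s. bounded, and (16) holds.

**Case 2.** Now $M_k=w^T\xi(k)$, so $|M_k|$ and $|M_{k+1}|$ are both at most $C\|\xi(k)\|$. Put
$$Y_k=1+k\|\xi(k)\|+k\|\Delta_k\|.$$
By (8) and (11), $\mathbb P(Y_k>R)\le CR^{-s}$ for all $k$ and all $R>0$.

We first bound the increments of $M_k$ near zero, by smoothing $|M_k|$ as in Tanaka's formula. The function $\varphi_k(u)=(u^2+k^{-2})^{1/2}$ has $\varphi_k''(u)=k(1+k^2u^2)^{-3/2}$. By Taylor's theorem,
$$\varphi_{k+1}(M_{k+1})\ge\varphi_k(M_k)+\varphi_k'(M_k)d_k+c\,\frac{kd_k^2}{Y_k^3}-\Big(\frac1k-\frac1{k+1}\Big).$$
Sum over $k<\min\{T,\tau_m\}$ and take expectations. The linear terms have mean zero and the stopped martingale is bounded, so $\mathbb E\sum_{k<\tau_m}kd_k^2/Y_k^3<\infty$. Therefore
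$$\Sigma:=\sum_kkd_k^2/Y_k^3<\infty\quad\text{a.s.}\tag{17}$$

Next let $y_k=(w^i)^T\xi^i(k)$. Only one player changes its estimates in each iteration, so
$$y_{k+1}=y_k-h^T\Delta_k+\mathbf 1\{i_k=i\}\,d_k.$$
For $R\ge1$, let $\hat y_k$ be the projection of $y_k$ onto $[-R/k,R/k]$. Then
$$|\hat y_{k+1}-\hat y_k+h^T\Delta_k|\le\frac R{k^2}+\min\Big\{|d_k|,\frac{2R}k\Big\}+\|\Delta_k\|\,\mathbf 1\{Y_k>R\}.$$
The first term accounts for the change of interval, and the second for $d_k$. The third bounds the effect of the projection on the move from $y_k$ to $y_k-h^T\Delta_k$. When $Y_k\le R$, both of these points lie in the interval and there is no effect.

Summation by parts gives $|\sum_{k\le T}f_k(\hat y_{k+1}-\hat y_k)|\le CR(1+\sum_k\alpha_k/k)\le CR$. For $R'\ge1$, split the minimum according to whether $Y_k\le R'$, and use Cauchy–Schwarz with (17) on that part. With $\lambda=1+\ln T$, this yields
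$$|\Theta_T|\le C\Big(R+\sqrt{\lambda R'^3\Sigma}+R\sum_{k\le T}\frac{\mathbf 1\{Y_k>R'\}}k+\sup_k(k\alpha_k)\sum_{k\le T}\frac{\mathbf 1\{Y_k>R\}}k\Big).$$
The two sums have expectations at most $C\lambda R'^{-s}$ and $C\lambda R^{-s}$. Take $R'=\lambda^{1/6}$ and $R=\lambda^{s/12}$. The four terms are then $O_P$ of $\lambda^{s/12}$, $\lambda^{3/4}$, $\lambda^{1-s/12}$ and $\lambda^{1-s^2/12}$, respectively. This proves (16). ∎

This completes the proof of Theorem 1.

## 6 Examples

### 6.1 Triangle-Free Interference

Suppose $G_I$ is obtained from a connected triangle-free graph $G$ by directing each edge both ways. Every link of $G_l$ then meets $l$, so rootedness forces $G_C=G_I$.

**Corollary 1.** *For such $G_I$, convergent weights exist if and only if both of the following hold.*

*i) Every edge of $G$ carries a link in at least one direction.*

*ii) For every $U\subseteq V$, at least half of the edges between $U$ and its complement carry a link into $U$.*

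*In particular, an orientation of $G$ admits convergent weights exactly when it is Eulerian.*

*Proof.* Each edge of $G$ lies in the two stars centered at its ends. So $r(U)$ is twice the number of edges that carry a link with head in $U$. The sum $\sum_{i\in U}n_i$ counts the edges inside $U$ twice and the crossing edges once. Lemma 1(c) for $U=V$ is therefore i), and given i), the other inequalities are ii).

For an orientation, ii) for single vertices says that no out-degree exceeds the corresponding in-degree, so the two are equal. Conversely, an Eulerian orientation splits every cut evenly. ∎

When all degrees are even, half of the links can thus be dropped, and no more. On the other hand, no orientation of the three-dimensional cube works, although some are strongly connected and all leave every $G_l$ connected.

### 6.2 A One-Way Ring

Let $N\ge4$ players on a ring interfere with both neighbors, with links $(i-1,i)$ only. By Remark 2, nonnegative weights require every player to hold a copy of all $N$ actions. We give explicit weights that use three numbers per player and two per message.

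Let $u_i$ and $v_i$ be player $i$'s estimates of $x_{i-1}$ and $x_{i+1}$. Put $a=1/(2N^2)$, $\sigma_1=-1$, and $\sigma_i=1$ for $i\ne1$. On receiving $(x_{i-1},v_{i-1})$, player $i$ computes
$$\phi_i=u_i-x_{i-1},\qquad\theta_i=\sigma_i(v_{i-1}-x_i)-\phi_i,$$
and updates
$$u_i\leftarrow u_i+\tfrac18\theta_i,\qquad v_i\leftarrow v_i+\tfrac18(\theta_i+a\phi_i).\tag{18}$$

**Proposition 1.** *For the weights (18), there is $P\succ0$ with $\mathbb E[W_{e_k}^TPW_{e_k}]\preceq\big(1-\frac1{128N^3}\big)P$. In particular, they are convergent.*

*Proof.* Let $(Sp)_i=\sigma_ip_{i-1}$, $D=I-S$ and $\Gamma=\frac12(D+D^T)=\frac12D^TD$. The matrix $S$ is orthogonal and $S^N=-I$, so $\Gamma\succeq(1-\cos\frac\pi N)I\succeq8aI$. In the inner product $\langle p,p'\rangle_*=p^T\Gamma^{-1}p'$, the map $S$ is an isometry, and
$$\langle p,Dp\rangle_*=\|p\|^2,\qquad\|Dp\|_*^2=2\|p\|^2,\qquad\|p\|_*^2\le\|p\|^2/(8a).$$

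Use the error coordinates $\phi$ and $y$, where $y_i=v_i-x_{i+1}-\phi_i$. Then $\theta=Sy-D\phi$, and (18) adds $(\theta_i,a\phi_i)/8$ to $(\phi_i,y_i)$. Define
$$\mathcal V=\|y\|_*^2+\|\theta\|_*^2-2a\|\phi\|_*^2,\qquad\mathcal D=\|\theta\|^2+a\|\phi\|^2.$$
From $D\phi=Sy-\theta$ we get $\|\phi\|^2\le\|y\|_*^2+\|\theta\|_*^2$. As $2a\|\phi\|_*^2\le\|\phi\|^2/4$, the form $\mathcal V$ is positive definite. Eliminating $\theta$ or $y$ by the same relation gives
$$\mathcal V\le4(\|\phi\|^2+\|y\|^2/a),\qquad\mathcal V\le4\mathcal D/a.\tag{19}$$

Let $\mathcal V'$ be the derivative of $\mathcal V$ when $(\phi,y)$ moves in the direction $(\theta,a\phi)$. Then $\theta$ moves in the direction $aS\phi-D\theta$. Using $\langle y,\phi\rangle_*=\langle\theta+D\phi,S\phi\rangle_*=\langle\theta,S\phi\rangle_*-\|\phi\|^2$, we find
$$\tfrac12\mathcal V'=-\mathcal D-2a\langle\theta,D\phi\rangle_*\le-\mathcal D+\sqrt a\,\|\theta\|\|\phi\|\le-\tfrac12\mathcal D.$$

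The expected change of $\mathcal V$ in one gossiping step has linear part $\mathcal V'/(8N)$. By the first bound in (19), its quadratic part is at most $\mathcal D/(16N)$. By the second bound, the total is at most $-\mathcal D/(16N)\le-a\mathcal V/(64N)$. This is the stated inequality, and Theorem 2 applies. ∎

### 6.3 Linearly Many Links in Place of Quadratically Many

**Proposition 2.** *For $N=6m$ with $m\ge2$, there is a strongly connected $G_I$ that has a tree-balanced $G_C\subseteq G_I$ with $2N$ links, while every rooted $G_C\subseteq G_I$ has at least $N^2/12$ links.*

*Proof.* The players are $a_{t,j}$ and $b_{t,j}$, with $t\in\mathbb Z_3$ and $j\in\mathbb Z_m$. Let $\mathcal B_t=\{b_{t,j}:j\in\mathbb Z_m\}$. The $12m$ links of $G_C$ are
$$a_{t,j}\to b_{t,j},\qquad b_{t,j}\to a_{t,j},\qquad b_{t,j}\to b_{t+1,j},\qquad b_{t,j}\to b_{t+1,j+1}.$$
Ignoring directions, the links from $\mathcal B_t$ to $\mathcal B_{t+1}$ form a single cycle of length $2m$. So $G_C$ is connected and Eulerian, hence strongly connected. Obtain $G_I$ by adding all edges from each $a_{t,j}$ to $\mathcal B_t\cup\mathcal B_{t+1}$. Each $a$-player then has in-degree $1$ in $G_I$, and each $b$-player has in-degree $2m+2$.

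For a $b$-player, take the tree of its three outgoing links. For $a_{t,j}$, take $a_{t,j}\to b_{t,j}$ and all links from $\mathcal B_t$ to $\mathcal B_{t+1}$ except $b_{t,j}\to b_{t+1,j}$. Each $a$-player is the head of one tree link, and each $b$-player of $2+1+(2m-1)=2m+2$. Thus $G_C$ is tree-balanced.

For $l=a_{t,j}$, the only in-neighbor in $G_I$ of a player of $\mathcal B_t$ that lies in $V_l$ is $l$ itself. A rooted subgraph of $G_I$ must therefore contain all $3m^2=N^2/12$ links from the players $a_{t,j}$ to $\mathcal B_t$. ∎

## 7 Conclusions

For the gossip algorithm of [4] with arbitrary fixed linear weights, the exact requirement on a communication digraph contained in the interference digraph is tree balance. A link can serve an estimate against its own direction, provided that all such uses close up into directed cycles.

The weights are designed from both digraphs, and the general construction gives no rate bound polynomial in $N$. We proved a polynomial contraction rate only for the ring, and we do not know whether one is possible on every tree-balanced digraph. The lower bound concerns convergence of the estimates together with the actions. It does not cover nonlinear or time-varying gossip rules, or rules with additional storage.
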